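# Heavier Tails Need More Batches: Tight Instance-Dependent Regret for Batched Heavy-Tailed Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $K$-armed bandits with $M$ batches and rewards that have a bounded $(1+\varepsilon)$-th central moment. Guo, Shu, Zhuo and Wang bounded the regret on two particular grids, and their instance-dependent bound charges every arm for the smallest gap. We extend their theorem to every grid and every profile of gaps. We then replace the smallest-gap benchmark by the sum over arms that governs sequential play, and determine its optimal coefficient up to logarithmic factors, for all $K$, $T$ and $M$, on both static and adaptive grids. The coefficients improve polynomially on earlier ones, even for bounded rewards. With many arms, the number of static batches needed is proportional to $(1+\varepsilon)/\varepsilon$, so heavier tails require *more* batches. Over long horizons, adaptive grids beat static grids by a factor $K^{1-2/M}$. Our lower bound also closes the gap between the exponents $3/2$ and $2$ left by Qiao and Wu.

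## 1. Introduction

A clinical trial observes its patients in cohorts and changes the allocation only at a few interim analyses, whose dates are often fixed in advance. Its outcomes may also have heavy tails. Guo et al. [4] model this by a $K$-armed bandit with horizon $T$ and $M$ batches, whose rewards satisfy $\mathbb E|X-\mathbb EX|^{1+\varepsilon}\le v$ for known $\varepsilon\in(0,1]$ and $v>0$. We rescale so that $v=1$, and write
$$a=\frac{\varepsilon}{1+\varepsilon},\qquad b=\frac1{1+\varepsilon}.$$
For gaps $\Delta_i\le K^a$, their main theorem gives two grids on which the regret is at most of order, respectively,
$$\log K\,(K\log T)^a\,T^{1/(1+\varepsilon-\varepsilon a^{M-1})},\tag{1.1}$$
$$\log K\,\log T\cdot T^{1/M}K\Delta_{\min}^{-1/\varepsilon}.\tag{1.2}$$

Without batching, one can attain regret of order $H\log T$ [1], where $\star$ is the optimal arm and
$$H=\sum_{i\ne\star}\max\{\Delta_i,\Delta_i^{-1/\varepsilon}\}.$$
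When only a few arms are competitive, $K\Delta_{\min}^{-1/\varepsilon}$ exceeds $H$ by a factor of up to $K$. We determine the smallest coefficient of $H$ that $M$ batches allow. Table 1 summarizes the answer.

**Table 1.** Coefficient of $H$ for $M\ge2$, with logarithms omitted. The last row holds in the regime of Corollary 2(a).

| | Static grid | Adaptive grid |
|---|---|---|
| Earlier upper bounds | $KT^{1/M}$ [4]; $T^{2/M}$ for bounded rewards [8] | $T^{1/M}$ for bounded rewards [2] |
| Our upper and lower bounds | $q_{\rm st}$ (Section 3.1) | $q_{\rm ad}$ (Section 3.2) |
| Value if $T^{b(M-1)}\le K^M$ | $(T/K)^{1/(1+a(M-1))}$ | $(T/K)^{1/(1+a(M-1))}$ |
| Value if $T\ge K^{(1+\varepsilon)M+2}$ | $K^{1-2/M}T^{1/M}$ | $T^{1/M}$ |
| Batches needed for coefficient $\Lambda$ | $\dfrac{\log(T/K)}{a\log\Lambda}$ | $\dfrac{\min\{\log T,\ a^{-1}\log(T/K)\}}{\log\Lambda}$ |

Our contributions are as follows.

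- **Every grid and every gap profile.** One deterministic recursion bounds the regret from above and from below, at two values of a sample-size parameter (Theorems 1 and 4). The rates (1.1) and (1.2) are special cases, the latter without $\log K$.
- **The optimal static grid.** We give a formula for the coefficient of $H$ on any grid that at least doubles at each step. We construct a grid that is optimal among all static grids, up to one factor $\log T$ (Theorems 2 and 5).
- **The optimal adaptive grid.** We find the adaptive coefficient (Theorems 3 and 6). Static grids can be polynomially worse as soon as $M\ge3$.

**Remark 1.** For the benchmark in (1.2), Guo et al. found that the tail does not affect the number of batches. For $H$ it does. Arms that survive one batch dilute the samples of the next, and so delay later eliminations. If the grid grows by a factor $g$ per batch, the worst ratio $x$ of a batch's regret to $H$ evolves as $x\mapsto gx^b$ when arms are plentiful. Its fixed point is $g^{(1+\varepsilon)/\varepsilon}$.

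### 1.1 Related works

Perchet et al. [7] and Gao et al. [3] developed the theory for light tails. For the minimax and smallest-gap benchmarks, adaptive grids gain at most polylogarithmic factors [3]. Esfandiari et al. [2] obtained the coefficient $T^{1/M}$ of $H$ with an adaptive grid. A separation between static and adaptive grids is known for Lipschitz bandits with one bit of memory [6].

Apart from [4], the closest work is by Qiao and Wu [8]. For rewards in $[0,1]$ and a grid with $\alpha=\max\{t_1,\max_{j\ge2}(t_j-t_{j-1})/t_{j-1}\}$, they prove regret $O(\alpha^2H\log T)$. They also construct a grid that forces $\Omega(\alpha^{3/2}H)$, and show that their analysis cannot give less than $\alpha^{7/4}$. The observation that the coefficient can be superlinear in the growth of the grid is theirs.

Our elimination rule is essentially that of [3, 4], and our adaptive schedule is that of [2] with a smaller ratio. What is new is the choice of grids, their analysis, and the lower bounds. A deterministic recursion in the spirit of Definition 1 was used for best arm identification in [5]. Our lower bounds borrow two-point reward laws from [1], pyramids of gaps from [10], random relabelling of arms as in [9], and comparison with a reference grid from [3].

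### 1.2 Organization

Section 2 fixes the model and two complexity measures. Section 3 describes the algorithms. Sections 4 and 5 state and prove the upper bounds, and Sections 6 and 7 do the same for the lower bounds. The lemmas are proved in the Appendix.

## 2. Preliminaries

Let $T\ge K\ge2$. An instance $\nu$ gives arm $i$ an independent stream of i.i.d. rewards with mean $\mu_i$ and $(1+\varepsilon)$-th central moment at most $1$. Put $\Delta_i=\mu_\star-\mu_i$, and let $S_i(t)$ count the pulls of arm $i$ up to time $t$. The regret is $R_T=\sum_i\Delta_i\,\mathbb ES_i(T)$.

A grid is a sequence $\mathcal T:\ 0=t_0<t_1<\dots<t_M=T$. Actions in $(t_{m-1},t_m]$ depend only on internal randomness and on the rewards up to $t_{m-1}$. The grid is *static* if it is deterministic, and *adaptive* if $t_m$ may be chosen at time $t_{m-1}$. An $M$-batch policy may use fewer than $M$ batches.

Statements involving $H$ assume a unique optimal arm, as (1.2) does. Over such instances, define
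$$\Lambda(\pi)=\sup_\nu R_T(\pi,\nu)/H(\nu).$$
The symbols $C_\varepsilon,c_\varepsilon$ denote positive constants that depend only on $\varepsilon$.

### 2.1 Robust mean estimators

Put
$$\ell=\lceil3\log_2T\rceil,\qquad w(n)=32(\ell/n)^a,\qquad s=4\cdot128^{1/a}\ell.$$
For $n\ge\ell$, split the first $\ell\lfloor n/\ell\rfloor$ rewards of arm $i$ into $\ell$ equal blocks, and let $\hat\mu_i(n)$ be a median of the block means. The following bound is standard [1].

**Lemma 1.** With probability at least $1-1/T$, we have $|\hat\mu_i(n)-\mu_i|\le w(n)$ for all $i$ and all $\ell\le n\le T$.

We call this event $\mathcal E$.

### 2.2 Two complexity measures

**Definition 1.** A *profile* $\delta$ consists of numbers $0=\delta_1\le\dots\le\delta_K\le D$ with $D>0$. The class $\mathcal C(\delta)$ contains the instances whose sorted gaps satisfy $\delta_i\le\Delta_{(i)}\le D$. Given a static grid and $\theta>0$, set $n_0=0$ and
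$$\rho_m=\begin{cases}D,&n_{m-1}<\theta,\\ \min\{D,(\theta/n_{m-1})^a\},&n_{m-1}\ge\theta,\end{cases}\qquad k_m=\#\{i:\delta_i\le\rho_m\},\qquad n_m=n_{m-1}+\frac{t_m-t_{m-1}}{k_m}.$$
Define
$$\Phi_\theta=\max_{m:\,k_m\ge2}t_m\rho_m,\qquad \Psi_\theta=\sum_{m:\,k_m\ge2}(t_m-t_{m-1})\rho_m\le M\Phi_\theta.$$

Here $\rho_m$ is the largest gap still undetected in batch $m$, if detecting a gap $\Delta$ takes $\theta\Delta^{-1/a}$ samples.

**Definition 2.** For a static grid, put $\bar t_j=\max\{t_j,K\}$ and $g_j=\bar t_j/\bar t_{j-1}$. For $1\le r<m$, define
$$Q_{m,\infty}=\prod_{i=0}^{m-1}g_{m-i}^{\,b^i},\qquad Q_{m,r}=\Big(K^{\varepsilon b^r}\prod_{i=0}^{r-1}g_{m-i}^{\,b^i-b^r}\Big)^{1/(1-b^r)}.$$
Let $Q_m=\min_{r\in\{1,\dots,m-1,\infty\}}Q_{m,r}$ and $Q(\mathcal T)=\max_mQ_m$.

The quantity $Q_m$ is proportional to $g_m$, and $Q_m\ge g_m$. The definition and the next lemma also apply to arbitrary real ratios $g_j\ge1$, with $\bar t_j=Kg_1\cdots g_j$.

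**Lemma 2.** Given $k_0=k_1=K$ and $k_2,\dots,k_m\in(0,K]$, put
$$z_j=\bar t_j/k_j,\qquad h_j=k_jz_{j-1}^b,\qquad y_j=\bar t_jz_{j-1}^{-a}.$$

(a) If $k_m\ge1$, then $y_m\le Q_m\sum_{i=0}^{m-1}b^{i-1}h_{m-i}$.

(b) One can choose the $k_j$ and a number $h\ge K$ so that $k_m\ge1$, $\max_{j\le m}h_j\le h$ and $y_m\ge Q_mh$.

(c) If $\prod_{j<m}Q_{j,\infty}^b\le K$, then $Q_m=Q_{m,\infty}$.

When $k_j$ arms are active in batch $j$, $y_j$ measures the regret of that batch and $h_j$ measures the contribution of those arms to $H$.

## 3. The Algorithms

Both algorithms use the following rule. They differ only in their communication times.

**Algorithm 1 (batched elimination).** Start with $A_1=\{1,\dots,K\}$. For $m=1,\dots,M$:

1. At each time in $(t_{m-1},t_m]$, pull an arm of $A_m$ with the fewest pulls so far.
2. Collect the rewards and put $\tau_m=\min_{i\in A_m}S_i(t_m)$.
3. If $\tau_m<\ell$, set $A_{m+1}=A_m$. Otherwise set
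$$A_{m+1}=\Big\{i\in A_m:\ \hat\mu_i(\tau_m)\ge\max_{j\in A_m}\hat\mu_j(\tau_m)-2w(\tau_m)\Big\}.$$

### 3.1 Static setting: explicit communication time points

For $q\ge1$, choose $g_1,g_2,\dots$ successively so that $Q_m=q$ for every $m$, and put $u_m(q)=Kg_1\cdots g_m$. Let $q_{\rm st}$ solve $u_M(q_{\rm st})=T$. With the corresponding ratios, define the grid $\mathcal T^\star$ by
$$t_m=\min\Big\{T,\ K\prod_{j\le m}\lfloor2g_j\rfloor\Big\},$$
stopping when $T$ is reached. Call a grid *regular* if $t_1\ge K$ and $t_m\ge2t_{m-1}$ for every batch except possibly the last.

**Lemma 3.**

(a) We have $g_1=q$, and $\max\{q^a,q/K\}\le g_m\le q^{a+\log q/(\varepsilon\log K)}$ for $m\ge2$.

(b) The number $q_{\rm st}$ exists and is unique. Every grid with at most $M$ batches has $Q(\mathcal T)\ge q_{\rm st}$. The grid $\mathcal T^\star$ is regular, has at most $M$ batches, and satisfies $Q(\mathcal T^\star)\le2^{1/a}q_{\rm st}$.

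(c) We have
$$q_{\rm st}\le\min\big\{(T/K)^{1/(1+a(M-1))},\ K^{1-2/M}T^{1/M}\big\}.$$
The first term equals $q_{\rm st}$ if $T^{b(M-1)}\le K^M$. The second equals $q_{\rm st}$ if $T\ge K^{(1+\varepsilon)M+2}$.

### 3.2 Adaptive setting: implicit communication time points

Put
$$q_{\rm ad}=\min\big\{(T/K)^{1/(1+a(M-1))},\ T^{1/M}\big\},$$
so that
$$T=\max\{Kq_{\rm ad}^{1+a(M-1)},\ q_{\rm ad}^M\}.\tag{3.1}$$

**Algorithm 2.** Run Algorithm 1, ending batch $m<M$ when every active arm has $\lceil\ell q_{\rm ad}^m\rceil$ pulls in total. Such a batch may be empty. Stop if time $T$ is reached, and otherwise let batch $M$ run until $T$.

## 4. Performance Guarantees

**Theorem 1.** On every static grid, for every profile $\delta$ and every instance in $\mathcal C(\delta)$, Algorithm 1 satisfies
$$R_T\le D+\min\{\Psi_s,\ 2\Phi_s\log K\}.$$

**Corollary 1.** Let the gaps be at most $D\le K^a$, and suppose that $D\le1$ or $t_1\ge sK$. On the two grids of [4], Algorithm 1 attains (1.1) with $\min\{M,\log K\}$ in place of $\log K$, and (1.2) without the factor $\log K$, up to a constant $C_\varepsilon$.

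The extra condition is absent from [4], but (1.2) needs some such condition. If all suboptimal arms have gap $K^a$, then merely finding the best arm costs order $K^{1+a}$. This exceeds (1.2) when $T=K^2$, $M\approx\log T$ and $K$ is large. The next two theorems need no bound on the gaps.

**Theorem 2.** On every regular grid $\mathcal T$, Algorithm 1 satisfies $R_T\le C_\varepsilon\,Q(\mathcal T)\,H\log T$. In particular, on $\mathcal T^\star$,
$$R_T\le C_\varepsilon\,q_{\rm st}H\log T\le C_\varepsilon\min\Big\{(T/K)^{\frac1{1+a(M-1)}},\ K^{1-\frac2M}T^{\frac1M}\Big\}H\log T.$$

**Theorem 3.** Algorithm 2 satisfies $R_T\le C_\varepsilon\,q_{\rm ad}H\log T$.

### 4.1 Findings and an illustrative example

Table 2 compares the coefficients for bounded rewards and five batches. At the shorter horizon, our static grid improves even on the earlier adaptive bound.

**Table 2.** Coefficients of $H$ for $\varepsilon=1$ and $M=5$, with logarithms omitted.

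| | Static [4] | Static [8] | $q_{\rm st}$ | Adaptive [2] | $q_{\rm ad}$ |
|---|---|---|---|---|---|
| $T=K^2$ | $K^{7/5}$ | $K^{4/5}$ | $K^{1/3}$ | $K^{2/5}$ | $K^{1/3}$ |
| $T=K^{12}$ | $K^{17/5}$ | $K^{24/5}$ | $K^3$ | $K^{12/5}$ | $K^{12/5}$ |

To see the effect of the tail, take $T=K^4$ and a target coefficient $\Lambda$ as in Corollary 2(a) below. In units of $\log K/\log\Lambda$, a static grid needs $6$ batches when $\varepsilon=1$ and $33$ when $\varepsilon=0.1$. An adaptive grid needs $4$ in both cases.

## 5. Upper bound analysis

### 5.1 Preliminary analysis

The complement of $\mathcal E$ contributes at most $\max_i\Delta_i$ to the regret. This is at most $D$ in Theorem 1 and at most $H$ in Theorems 2 and 3, so we work on $\mathcal E$.

Put $\hat n_m=\sum_{j\le m}(t_j-t_{j-1})/|A_j|$. Call batch $m$ *initial* if $t_{m-1}<K\ell$.

**Lemma 4.** On $\mathcal E$, arm $\star$ is never eliminated. In an initial batch $m$, all arms are active and $\hat n_{m-1}<\ell$. In any other batch $m$,
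$$\Delta_i\le128(\ell/\tau_{m-1})^a\le(s/\hat n_{m-1})^a\qquad\text{for all }i\in A_m.$$

### 5.2 Proof of Theorem 1

Use Definition 1 with $\theta=s$, and suppose inductively that $\hat n_{m-1}\ge n_{m-1}$. Then every arm of $A_m$ has gap at most $\rho_m$. This is trivial if $n_{m-1}<s$. Otherwise the batch is not initial, and Lemma 4 applies. It follows that $|A_m|\le k_m$, and hence $\hat n_m\ge n_m$.

Batches with $k_m=1$ play only $\star$. Summing over the other batches gives the bound $\Psi_s$.

For the second bound we use the harmonic sum of [3]. Let $m(i)$ be the last batch in which arm $i$ is active, and note that $t_{m(i)}\ge K$. Order the arms $i\ne\star$ by decreasing $m(i)$. For the $j$-th of them, $|A_{m(i)}|\ge j+1$. The counts of active arms differ by at most one, so
$$S_i(T)\le\lceil t_{m(i)}/(j+1)\rceil\le2t_{m(i)}/(j+1).$$
Thus $\Delta_iS_i(T)\le2\Phi_s/(j+1)$, and the sum is at most $2\Phi_s\log K$. ∎

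### 5.3 Proof of Corollary 1

Rounding the grids affects only constants. Since $n_{m-1}\ge t_{m-1}/K$, either hypothesis gives $\rho_m\le(sK/t_{m-1})^a$ for $m\ge2$.

The first grid has $t_1=l$ and $t_m=l\,t_{m-1}^a$, where $l$ is the power of $T$ in (1.1). With all $\delta_i=0$ we get $\Phi_s\le l(sK)^a$, and $\Psi_s\le M\Phi_s$.

The second grid has $t_m=g^m$ with $g=T^{1/M}$. Take $\delta_i=\Delta_{\min}$ for $i\ge2$. If $m\ge2$, $k_m\ge2$ and $t\in(t_{m-1},t_m]$, then $\Delta_{\min}\le\rho_m\le(gsK/t)^a$. Hence
$$\Psi_s\le gD+\int_0^{gsK\Delta_{\min}^{-1/a}}(gsK/t)^a\,dt=gD+b^{-1}gsK\Delta_{\min}^{-1/\varepsilon}.$$
Finally, $D\le K^a$ implies $D\le KD^{-1/\varepsilon}\le K\Delta_{\min}^{-1/\varepsilon}$. ∎

### 5.4 Proof of Theorem 2

Write $Q=Q(\mathcal T)$, and use the notation of Lemma 2 with $k_m=|A_m|$.

**Part I: initial batches.** The last initial batch $m$ ends at $t_m\le g_mK\ell\le QK\ell$. Up to that time each arm has at most $2Q\ell$ pulls, so the regret is at most $2Q\ell H$.

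**Part II: the sum of the $h_m$.** Regularity gives $\hat n_m\ge z_m/2$ for $1\le m<M$. It also gives $z_1\ge z_0=1$, and $z_m\ge2z_{m-1}$ for $1<m<M$.

If batch $m$ is initial, then $z_{m-1}\le\ell$. Otherwise Lemma 4 gives
$$\Delta_i\le(2s/z_{m-1})^a\qquad(i\in A_m).\tag{5.1}$$
In both cases, $z_{m-1}^b\le(2s)^b\max\{1,\Delta_i^{-1/\varepsilon}\}$ for $i\in A_m\setminus\{\star\}$. Since $1+(1-2^{-b})^{-1}\le5$, summing a geometric series gives
$$\sum_{m:\,i\in A_m}z_{m-1}^b\le5(2s)^b\max\{1,\Delta_i^{-1/\varepsilon}\}.$$
Let $m^*$ be the last batch with $k_m\ge2$. For $m\le m^*$, at least $k_m/2$ active arms are suboptimal. Therefore
$$\sum_{m\le m^*}h_m\le2\sum_{i\ne\star}\ \sum_{m:\,i\in A_m}z_{m-1}^b\le10(2s)^bH.$$

**Part III: the remaining batches.** By (5.1), a non-initial batch $m\le m^*$ costs at most $(2s)^ay_m$. Batches after $m^*$ cost nothing. By Lemma 2(a) and $\sum_{i\ge0}b^{i-1}=1/(ab)$,
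$$(2s)^a\sum_{m\le m^*}y_m\le\frac{(2s)^aQ}{ab}\sum_{m\le m^*}h_m\le\frac{20s}{ab}\,QH.$$
Adding Part I proves the first claim. The second follows from Lemma 3. ∎

### 5.5 Proof of Theorem 3

Write $q=q_{\rm ad}$. If $M=1$, each arm is pulled at most $2T/K=2q$ times, and we are done. Let $M\ge2$.

By Lemma 4, an arm active in batch $m\ge2$ has $\Delta_i\le128q^{-a(m-1)}$. So in the first $M-1$ batches, arm $i\neq\star$ receives at most $2\ell q\max\{1,(128/\Delta_i)^{1/a}\}$ pulls. These cost at most $sqH$ in total.

If a suboptimal arm is active in batch $M$, then $H\ge\max\{K/2,\,128^{-1/\varepsilon}q^{b(M-1)}\}$. By (3.1), that batch costs at most
$$128\,Tq^{-a(M-1)}=128\,q\max\{K,q^{b(M-1)}\}\le C_\varepsilon qH.\qquad∎$$

## 6. Lower Bounds

### 6.1 Static grids

**Theorem 4.** Let $s'=8^{-1/a}/(72M^3)$. For every static grid with $M$ batches, every profile $\delta$ and every policy on that grid,
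$$\sup_{\nu\in\mathcal C(\delta)}R_T\ge\Phi_{s'}/8.$$

Theorems 1 and 4 evaluate the same recursion at parameters that differ by a factor $O_\varepsilon(M^3\log T)$. Since $\Phi_\theta$ can jump as $\theta$ varies, this is a comparison of sample sizes. The next theorem matches Theorem 2 in the regret itself.

**Theorem 5.** Every policy $\pi$ on a static grid $\mathcal T$, regular or not, satisfies $\Lambda(\pi)\ge c_\varepsilon Q(\mathcal T)$. Consequently, over all $M$-batch policies with static grids,
$$c_\varepsilon\,q_{\rm st}\le\inf_\pi\Lambda(\pi)\le C_\varepsilon\,q_{\rm st}\log T.$$

### 6.2 Adaptive grids

**Theorem 6.** Every $M$-batch policy $\pi$ with an adaptive grid satisfies $\Lambda(\pi)\ge c_\varepsilon\max\{1,M^{-5}q_{\rm ad}\}$.

Since $q_{\rm ad}\le2$ when $M\ge\log_2T$, this matches Theorem 3 up to powers of $\log T$ for every $M$.

For $\varepsilon=1$, Theorems 5 and 6 remain true when the instances are restricted to Bernoulli rewards, or to Gaussian rewards of unit variance.

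### 6.3 Consequences

Let $M_{\rm st}$ and $M_{\rm ad}$ be the least numbers of static and adaptive batches for which some policy has $\Lambda(\pi)\le\Lambda$.

**Corollary 2.** Fix $\varepsilon$, and let $K,T,\Lambda\to\infty$ with $\log\Lambda=o(\min\{\log K,\log(T/K)\})$.

(a) If $\log\log T=o(\log\Lambda)$, then
$$M_{\rm st}\sim\frac{1+\varepsilon}{\varepsilon}\cdot\frac{\log(T/K)}{\log\Lambda},\qquad M_{\rm ad}\sim\frac{\min\{\log T,\ a^{-1}\log(T/K)\}}{\log\Lambda}.$$

(b) If $\Lambda=(\log T)^\beta$ with fixed $\beta>1$, then $M_{\rm st}$ lies between $1-o(1)$ and $\beta/(\beta-1)+o(1)$ times its expression in (a).

**Corollary 3.** For every integer $\alpha\ge2$, there are $K$ and $M$ such that every policy on the grid $t_j=\alpha^j$, $1\le j\le M$, has $\Lambda(\pi)\ge c_\varepsilon\alpha^{(1+\varepsilon)/\varepsilon}$. In particular, the exponent $2$ in the upper bound of [8] is optimal, already for Bernoulli rewards.

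## 7. Lower bound analysis

For $\mu\ne0$, put $p=\min\{1,|2\mu|^{1/a}\}$. Let $P_\mu$ place mass $p$ at $\mu/p$ and the rest at $0$, and let $P_0$ be the point mass at $0$. Then $P_\mu$ has mean $\mu$. If $p=1$ it is deterministic. If $p<1$, then
$$\|X-\mu\|_{1+\varepsilon}\le2\|X\|_{1+\varepsilon}=2|\mu|p^{-a}=1.$$
So every $P_\mu$ is admissible. Below, an arm with mean $\mu$ has law $P_\mu$.

We may assume that the policy first relabels the arms uniformly at random. This averages its regret over permutations of the instance, and both $H$ and $\mathcal C(\delta)$ are invariant under permutations. Arms with equal laws are then exchangeable.

Call a random variable or event *$N$-local* if it is determined by the internal randomness, the reward streams of arms $2,\dots,K$, and the first $\lfloor N\rfloor$ rewards of arm $1$. Two runs that differ only in later rewards of arm $1$ coincide until one of those rewards is revealed. This has two consequences:

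- The event $\{S_1(t)>N\}$ is $N$-local for each fixed $t$.
- The product of $\mathbf 1\{S_1(t_{j-1})\le N\}$ with any function of $t_j$ and the actions up to $t_j$ is $N$-local.

Say that $\mu$ is *hidden at $N$* if $N<1$ or $|\mu|\le N^{-a}/8$.

**Lemma 5.** Let arm $1$ have mean $0$, let $\mu$ be hidden at $N$, and let $Z\in[0,1]$ be $N$-local. Write $\mathbb E'$ for expectation after the law of arm $1$ is changed to $P_\mu$.

(a) $\mathbb EZ\le\sqrt{\tfrac98\,\mathbb E'Z}$.

(b) Suppose that $k-1\ge0$ other arms have mean $\mu$. Let $Y_i\ge0$ be a statistic defined in the same way for each arm $i$, with $Z\le Y_1$ and $\sum_iY_i\le B$ on every run. Then $\mathbb EZ\le\sqrt{9B/(8k)}$.

**Lemma 6.** On a static grid, let arm $1$ have mean $0$, and let the largest other mean be $-x<0$. If $-x$ is hidden at $N$ and $\mathbb P(S_1(t_{m-1})>N)\le1/8$, then $R_T\ge t_mx/8$.

### 7.1 Analysis for the static grid case

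**Proof of Theorem 4.** Use Definition 1 with $\theta=s'$, and fix $m$ with $k_m\ge2$. Give arm $1$ mean $0$. Give arm $i\ge2$ mean $-\rho_{j(i)}$, where $j(i)=\max\{j\le m:i\le k_j\}$. The gaps are nondecreasing in $i$, and $\delta_i\le\rho_{j(i)}\le D$. So the instance belongs to $\mathcal C(\delta)$.

Put $W=72M^3$ and $N_j=Wn_j$. By the choice of $s'$, every mean in $[-\rho_j,0]$ is hidden at $N_{j-1}$. For $1\le j<m$, consider the $N_{j-1}$-local event
$$F_j=\{S_1(t_{j-1})\le N_{j-1},\ S_1(t_j)>N_j\}.$$
Arms $2,\dots,k_j$ have at most $M$ distinct means, all in $[-\rho_j,0]$. One of these means is therefore shared by $k-1$ arms, where $k\ge k_j/M$. Apply Lemma 5(b) with
$$Y_i=\frac{S_i(t_j)-S_i(t_{j-1})}{N_j-N_{j-1}},\qquad B=\frac{k_j}W.$$
This gives $\mathbb P(F_j)\le\sqrt{9M/(8W)}=1/(8M)$.

The events $F_j$ cover $\{S_1(t_{m-1})>N_{m-1}\}$. Lemma 6 therefore yields $R_T\ge t_m\rho_m/8$. ∎

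**Proof of Theorem 5.** If $t_m<K$, then $Q_m=1$. So we can choose $m$ with $t_m\ge K$ and $Q_m=Q(\mathcal T)$. Take $h$, $k_j$ and $z_j$ from Lemma 2(b), and note that $z_j\ge1$.

*The instance.* Put $\Gamma=200^{1/a}$ and
$$N_j=\Gamma^{m-j}z_j,\qquad \kappa_j=(100/\Gamma)^{m-j}k_j,\qquad x_j=\tfrac18\min\{N_{j-1},N_{m-1}\}^{-a}.$$
Arm $1$ has mean $0$ and arm $2$ has mean $-x_m$. For each $1\le j<m$, a further $\lfloor\kappa_j\rfloor$ arms have mean $-x_j$. All remaining arms have mean $-1/8$.

There are enough arms, because the integer $\sum_{j<m}\lfloor\kappa_j\rfloor$ is at most $K/399$, and hence at most $K-2$. All positive gaps lie in $[x_m,1/8]$.

We have $\kappa_jN_{j-1}^b=\Gamma^b2^{-(m-j)}h_j$. Also $N_{m-1}^b\le\Gamma^bh_m$, because $k_m\ge1$. Hence
$$H\le8^{1/\varepsilon}\Big(K+N_{m-1}^b+\sum_{j<m}\kappa_jN_{j-1}^b\Big)\le3\cdot8^{1/\varepsilon}\Gamma^bh.\tag{7.1}$$

*The best arm is rarely pulled.* Let $E_j=\{S_1(t_j)>N_j\}$. We claim that $\mathbb P(E_{m-1})\le1/8$. This is trivial for $m=1$, so let $m\ge2$.

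Let $j_0$ be the largest $j\in\{1,\dots,m-1\}$ with $N_{j-1}>N_{m-1}$, or $j_0=1$ if there is none. Put $F_{j_0}=E_{j_0}$, and $F_j=E_j\setminus E_{j-1}$ for $j_0<j<m$. These events cover $E_{m-1}$. Each $F_j$ is $\min\{N_{j-1},N_{m-1}\}$-local:

- If $j>j_0$, the minimum is $N_{j-1}$, and $F_j$ includes the condition $S_1(t_{j-1})\le N_{j-1}$.
- If $j=j_0=1$, the event depends on no rewards.
- If $j=j_0>1$, the minimum is $N_{m-1}$. Here $N_{j_0}\le N_{m-1}$ by maximality, and $E_{j_0}$ is $N_{j_0}$-local.

Apply Lemma 5(b) with $\mu=-x_j$, $Y_i=S_i(t_j)/N_j$, $B=k_j\Gamma^{-(m-j)}$ and $k=\lfloor\kappa_j\rfloor+1\ge\kappa_j$. We obtain $\mathbb P(F_j)\le\sqrt{9/8}\cdot10^{-(m-j)}$. The sum is at most $\sqrt{9/8}/9<1/8$, which proves the claim.

*Conclusion.* Lemma 6 gives
$$R_T\ge t_mx_m/8=y_m/12800\ge Q_mh/12800.$$
With (7.1), this proves the first statement. The second follows from Lemma 3(b) and Theorem 2. ∎

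### 7.2 Analysis for the adaptive grid case

**Proof of Theorem 6.** Every policy is also a policy on the grid $t_j=j$, so Theorem 5 gives $\Lambda(\pi)\ge c_\varepsilon$.

For the other bound, write $\Lambda=\Lambda(\pi)$ and $q=q_{\rm ad}$. Pad the grid with empty batches so that it has exactly $M$. Put $W=72M^3$ and
$$k_j=Kq^{-b(j-1)},\qquad T_j=q^j\max\{1,k_j\},\qquad N_j=Wq^j,\qquad x_j=N_{j-1}^{-a}/8.$$
By (3.1), $T_M=T$.

In the reference instance, arms $1$ and $2$ have mean $0$. For each $1\le j<M$, a further $\lfloor k_j/(4M)\rfloor$ arms have mean $-x_j$. These groups use at most $\lfloor K/4\rfloor\le K-2$ arms. The rest have mean $-1/8$. Write $\mathbb P$ for probability under this instance.

Obtain $\nu^j$ by raising the mean of arm $1$ to $x_j$. Its gaps are at most $1/4$. Since $k_lN_{l-1}^b=W^bK$ for every $l$,
$$H(\nu^j)\le8^{1/\varepsilon}(2W^bK+N_{j-1}^b)\le3\cdot8^{1/\varepsilon}N_{j-1}^b\max\{1,k_j\}.$$
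Under $\nu^j$, every pull of an arm other than $1$ costs at least $x_j$. With $C_0=24\cdot8^{1/\varepsilon}$, it follows that
$$\mathbb E_{\nu^j}[T-S_1(T)]\le\Lambda H(\nu^j)/x_j\le C_0\Lambda WT_j/q.\tag{7.2}$$

Let $G_j=\{\max(S_1(t_j),S_2(t_j))\le N_j\}$, and define
$$U_j=G_{j-1}\cap\{t_j\ge T_j\}\quad(j\le M),\qquad V_j=(G_{j-1}\setminus G_j)\cap\{t_j<T_j\}\quad(j<M).$$
These events cover the sample space, because $G_0$ always holds and $t_M=T_M$.

On $U_j$, one of arms $1$ and $2$ has at most $t_j/2$ pulls at time $t_j$. By exchangeability,
$$\mathbb P(U_j)\le2\,\mathbb P\big(S_1(t_{j-1})\le N_{j-1},\ t_j-S_1(t_j)\ge T_j/2\big).$$
The last event is $N_{j-1}$-local. By (7.2) and Markov's inequality, its probability under $\nu^j$ is at most $2C_0\Lambda W/q$. Lemma 5(a) gives $\mathbb P(U_j)\le3\sqrt{C_0\Lambda W/q}$.

Similarly,
$$\mathbb P(V_j)\le2\,\mathbb P\big(S_1(t_{j-1})\le N_{j-1},\ t_j<T_j,\ S_1(t_j)>N_j\big).$$
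Apply Lemma 5(b) with $\mu=-x_j$, $Y_i=S_i(t_j)\mathbf 1\{t_j<T_j\}/N_j$, $B=\max\{1,k_j\}/W$ and $k\ge\max\{1,k_j\}/(4M)$. This gives $\mathbb P(V_j)\le1/(2M)$.

Summing over $j$ yields $1/2\le3M\sqrt{C_0\Lambda W/q}$. Hence $\Lambda\ge c_\varepsilon q/M^5$. ∎

### 7.3 Proofs of Corollaries 2 and 3

**Proof of Corollary 2.** Put $q=\Lambda/(C_\varepsilon\log T)$. By Theorem 2, a static grid attains the target once $1+a(M-1)\ge\log(T/K)/\log q$.

Conversely, if the target is attained, Theorem 5 gives $q_{\rm st}\le q':=\Lambda/c_\varepsilon$. Since $\log q'=o(\log K)$, Lemma 3(a) yields
$$\log(T/K)\le\big(1+(a+o(1))(M-1)\big)\log q'.$$
Now $\log q'\sim\log\Lambda$. The ratio $\log q/\log\Lambda$ tends to $1$ in (a) and to $(\beta-1)/\beta$ in (b). This proves both static claims.

For adaptive grids, Theorem 3 shows that $q_{\rm ad}\le\Lambda/(C_\varepsilon\log T)$ suffices. In particular $M_{\rm ad}\le\log T$ eventually, so Theorem 6 shows that $q_{\rm ad}\le\Lambda(\log T)^5/c_\varepsilon$ is necessary. Both thresholds are $\Lambda^{1+o(1)}$. Solving for $M$ in the definition of $q_{\rm ad}$ gives the claim. ∎

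**Proof of Corollary 3.** Choose an integer $J\ge1$ with $b^J\log_2\alpha\le1$. Put $J'=\lceil J/\varepsilon\rceil$, $K=\alpha^{J'}$ and $M=J'+J$. Then $g_j=1$ for $j\le J'$, and $g_j=\alpha$ afterwards. Hence $\prod_{j<M}Q_{j,\infty}^b\le\alpha^{J/\varepsilon}\le K$. Lemma 2(c) gives
$$Q_M=\alpha^{(1-b^J)/a}\ge(\alpha/2)^{1/a},$$
and Theorem 5 applies. ∎

## 8. Conclusion

We have determined, up to logarithmic factors, how closely $M$ batches can approach the instance-dependent regret of sequential heavy-tailed bandits. The answer depends on the tail, on the number of arms, and on whether the grid is fixed in advance. A factor $\log T$ remains between our static bounds, and a further factor of at most $M^5$ between the adaptive ones.

## Appendix A. Proof of Lemmas

### A.1 Proof of Lemma 1

For independent centered variables and $1\le p\le2$, the von Bahr–Esseen inequality [11] states that $\mathbb E|\sum X_j|^p\le2\sum\mathbb E|X_j|^p$. Each block has at least $n/(2\ell)$ samples. By Markov's inequality, its mean errs by more than $w(n)$ with probability at most
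$$2(2\ell/n)^\varepsilon/w(n)^{1+\varepsilon}\le1/16.$$
The median errs by more than $w(n)$ only if at least half of the blocks do. This has probability at most $2^\ell16^{-\ell/2}\le T^{-3}$. Take a union bound over at most $T^2$ pairs $(i,n)$. ∎

### A.2 Proof of Lemma 2

Since $a=\varepsilon b$, the definitions give
$$y_1=g_1h_1=g_1K,\qquad y_jh_j^\varepsilon=\bar t_jk_j^\varepsilon,\qquad y_{j+1}=g_{j+1}(\bar t_jk_j^\varepsilon)^b=g_{j+1}y_j^bh_j^a.$$
The case $m=1$ is immediate. For $1\le r<m$, iteration gives
$$y_m=(\bar t_{m-r}k_{m-r}^\varepsilon)^{b^r}\prod_{i=0}^{r-1}g_{m-i}^{\,b^i}\prod_{i=1}^{r-1}h_{m-i}^{\,ab^{i-1}}.\tag{A.1}$$
Taking $r=m-1$ yields
$$y_m=Q_{m,\infty}\Big[h_1^{b^{m-2}}\prod_{i=1}^{m-2}h_{m-i}^{\,ab^{i-1}}\Big].\tag{A.2}$$
Dividing (A.1) by $(y_mh_m^\varepsilon)^{b^r}=(\bar t_mk_m^\varepsilon)^{b^r}$ yields
$$y_m=Q_{m,r}\Big(\frac{k_{m-r}}{Kk_m}\Big)^{\frac{\varepsilon b^r}{1-b^r}}\Big[h_m^{\frac{ab^{r-1}}{1-b^r}}\prod_{i=1}^{r-1}h_{m-i}^{\frac{ab^{i-1}}{1-b^r}}\Big].\tag{A.3}$$
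Both square brackets are weighted geometric means, in which $h_{m-i}$ has weight at most $b^{i-1}$.

(a) Here $k_{m-r}/(Kk_m)\le1$. Apply the weighted AM–GM inequality to the identity corresponding to the minimum in $Q_m$.

(b) For $h\ge K$, define recursively $k_j=\min\{K,hz_{j-1}^{-b}\}$. Then $z_j\ge1$ and $h_j\le h$, with $h_j=h$ whenever $k_j<K$.

For $h=K$, all $h_j$ equal $K$. If this choice gives $k_m\ge1$, then (A.2) proves the claim.

Otherwise, note that $k_m$ is continuous in $h$ and equals $K$ for large $h$. Choose $h$ with $k_m=1$, and let $m-r\ge1$ be the last index with $k_{m-r}=K$. Then $h_j=h$ for $m-r<j\le m$, and (A.3) gives $y_m=Q_{m,r}h\ge Q_mh$.

(c) Take $h=K$ in the construction of (b). By (A.2), $z_j/z_{j-1}=y_j/h_j=Q_{j,\infty}$. The hypothesis therefore says that $k_m=Kz_{m-1}^{-b}\ge1$. Now (A.3) gives $KQ_{m,\infty}=y_m\le KQ_{m,r}$ for every $r$. ∎

### A.3 Proof of Lemma 3

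For $m\ge2$, Definition 2 gives
$$Q_{m,1}=Kg_m,\qquad Q_{m,r}=g_m\,Q_{m-1,r-1}^{\beta_r},\qquad \beta_r=\frac{b-b^r}{1-b^r},\tag{A.4}$$
for $2\le r<m$ and for $r=\infty$, with $b^\infty=0$ and $\infty-1=\infty$. In these cases $1/(2+\varepsilon)\le\beta_r\le b$.

(a) We argue by induction. Since $Q_{m-1}=q$, (A.4) gives $Q_m/g_m\le\min\{K,q^b\}$. This proves the lower bound on $g_m$.

For the upper bound, Definition 2 and (A.4) give, for every $r$,
$$\log(Q_{m,r}/g_m)\ge\max\{\varepsilon b^r\log K,\ (b-b^r)\log q\}.$$
Put $\eta=\log q/(\varepsilon\log K)$. If $b^r\le\eta$, the second term is at least $(b-\eta)\log q$. Otherwise the first term is at least $\log q$. Thus $q/g_m\ge q^{b-\eta}$.

(b) Each $Q_{m,r}$ is a fixed power of $K$ times $\prod_ig_{m-i}^{e_i}$, where $1=e_0\ge e_1\ge\dots\ge e_m=0$ and $e_i\le b^i$. Hence $\bar t_m/Q_{m,r}$ is a fixed power of $K$ times $\prod_{i=1}^m\bar t_{m-i}^{\,e_{i-1}-e_i}$.

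It follows that $\bar t_m/Q_m=f_m(\bar t_1,\dots,\bar t_{m-1})$ for a positive, continuous, coordinatewise nondecreasing function $f_m$. Thus $u_m=qf_m(u_1,\dots,u_{m-1})$. So $u_M$ is continuous and strictly increasing in $q$. By (a), it runs from $K$ to $\infty$, which gives existence and uniqueness of $q_{\rm st}$.

If a grid has $Q(\mathcal T)=q$, the same monotonicity gives $\bar t_m\le u_m(q)$ by induction. With at most $M$ batches, this implies $T\le u_M(q)$, so $q\ge q_{\rm st}$.

Finally, $\max\{2,g\}\le\lfloor2g\rfloor\le2g$ for $g\ge1$. So $\mathcal T^\star$ is regular and reaches $T$ within $M$ batches. Its ratios are at most $2g_j$, and $\sum_ie_i\le1/a$. Hence $Q(\mathcal T^\star)\le2^{1/a}q_{\rm st}$.

(c) By (a), $u_M(q)\ge\max\{Kq^{1+a(M-1)},\,q^MK^{2-M}\}$. This gives the inequality.

If $T^{b(M-1)}\le K^M$, then $q=(T/K)^{1/(1+a(M-1))}$ satisfies $q^{b(M-1)}\le K$. The ratios $(q,q^a,\dots,q^a)$ have $Q_{m,\infty}=q$, so $Q_m=q$ for $m\le M$ by Lemma 2(c). Hence $u_M(q)=T$.

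If $T\ge K^{(1+\varepsilon)M+2}$, then $q=K^{1-2/M}T^{1/M}\ge K^{2+\varepsilon}$. By (A.4), the minimum defining $Q_m$ is attained at $r=1$ for each $m\ge2$. Thus $g_m=q/K$, and again $u_M(q)=T$. ∎

### A.4 Proof of Lemma 4

No test is run before the first grid point with $t_m\ge K\ell$. From that point on, $\tau_m\ge\ell$. This proves the claims about initial batches.

On $\mathcal E$, the estimate of $\star$ is within $2w(\tau_m)$ of the largest estimate, so $\star$ survives. Every survivor then has gap at most $4w(\tau_m)=128(\ell/\tau_m)^a$. It remains to show that $\hat n_m\le4\tau_m$.

Say that a pull has *level* $n$ if it is the $n$-th pull of its arm. Levels are nondecreasing in time. Any communication between two pulls of level $n$ has $\tau=n-1$, and repeating a test with the same $\tau$ removes no further arm. So the active set takes at most two values during a level.

Each arm is pulled at most once in a level, so each level contributes at most $2$ to $\hat n_m$. Only levels up to $\tau_m+1$ occur by time $t_m$. Hence $\hat n_m\le2(\tau_m+1)\le4\tau_m$. ∎

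### A.5 Proof of Lemma 5

Let $L$ be the likelihood ratio of $P_0$ to $P_\mu$ on the first $\lfloor N\rfloor$ rewards of arm $1$. If $N<1$ or $\mu=0$, then $L=1$. Otherwise $Np\le4^{-1/a}\le1/16$, and
$$\mathbb E'L^2=(1-p)^{-\lfloor N\rfloor}\le16/15\le9/8.$$
By locality and the Cauchy–Schwarz inequality,
$$\mathbb EZ=\mathbb E'[LZ]\le\sqrt{\mathbb E'L^2\cdot\mathbb E'Z^2}.$$
Since $Z^2\le Z$, this proves (a).

After the change of law, arm $1$ is one of $k$ exchangeable arms. So $\mathbb E'Z\le\mathbb E'Y_1\le B/k$, which proves (b).

The proofs of Theorems 5 and 6 use only $|\mu|\le1/8$, and use the laws only through their gaps and this lemma. For $\varepsilon=1$, we may replace $P_\mu$ by $\mathrm{Bernoulli}(1/2+\mu)$ or by $\mathcal N(\mu,1)$. Then $\mathbb E'L^2$ equals $(1-4\mu^2)^{-\lfloor N\rfloor}$ or $e^{\lfloor N\rfloor\mu^2}$, and both are at most $9/8$. This proves the Bernoulli and Gaussian versions. ∎

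### A.6 Proof of Lemma 6

Put $Y_i=S_i(t_m)/t_m$ and $Z=Y_1\mathbf 1\{S_1(t_{m-1})\le N\}$. Lemma 5(b), with $\mu=-x$, $B=1$ and $k=2$, gives $\mathbb EZ\le3/4$. Hence $\mathbb EY_1\le7/8$. In expectation, at least $t_m/8$ pulls go to other arms, and each costs at least $x$. ∎
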